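\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Bad Science Matrices That Rarely or Never Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bad science matrix problem asks for a matrix $A\in\R^{n\times n}$ with unit rows such that $\|Ax\|_\infty$ is large on average over $x\in\{-1,1\}^n$. For all large $n$ we construct such a matrix with
$$\|Ax\|_\infty^2\ge 2\log n-5\log\log n-O(1)$$
for \emph{every} $x$. The construction is deterministic and takes quasi-polynomial time; the optimal leading term $2\log n$ is reached in polynomial time. We prove that $5$ cannot be replaced by any number below $3$, whereas the coefficient for the average is $1$. If a fraction $e^{-\lambda}$ of the vertices may be discarded, where $3\le\lambda\le\log n$, then the best possible bound is $2\log n-\log\log n-2\log\lambda+O(1+\log\log\lambda)$, and it is achieved by a matrix given in closed form.
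\end{abstract}

\maketitle

\section{Introduction}
Let $A\in\R^{n\times n}$ have rows $a_1,\dots,a_n$ of unit $\ell^2$ norm, and let $X$ be a vector of independent uniform signs. Steinerberger \cite{steinerberger} asked how large
$$\beta(A)=\E\|AX\|_\infty$$
can be. Albors, Bhatti, Ganjoo, Guo, Kunisky, Mukherjee, Stepin and Zeng \cite{albors} used binary trees to build an explicit matrix with $\beta(A)\ge\sqrt{\log_2(n+1)}$. This misses the optimal rate $\sqrt{2\log n}$ by a factor of about $1.177$. However, their matrix has a property that the average does not record: it sends every vertex of the cube to a point with a coordinate of size at least $\sqrt{\lfloor\log_2n\rfloor+1}$. We show that the factor can be removed while keeping this property, and we estimate what the property costs.

For $\lambda>0$ define
$$\alpha(A)=\min_{x\in\{-1,1\}^n}\|Ax\|_\infty,\qquad
q(A,\lambda)=\max\left\{t:\P(\|AX\|_\infty<t)\le e^{-\lambda}\right\}.$$
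Clearly $\alpha(A)\le\beta(A)$ and $\alpha(A)\le q(A,\lambda)$. We write $\alpha_n$, $\beta_n$ and $q_n(\lambda)$ for the suprema over all $n\times n$ matrices with unit rows. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. There are three ways to read these quantities.

\subsection{Reliable Bad Science.}
Each row is a fair test of whether $n$ coin tosses are unbiased, and the bad scientist reports the most extreme of the $n$ results. On average this result has size $\beta(A)$. A scientist who has promised a significant finding in advance needs more than an average. The size that can be promised at a risk of $e^{-\lambda}$ is $q(A,\lambda)$, and the size that can be promised at no risk is $\alpha(A)$.

\subsection{Covering the Cube.}
The inequality $\alpha(A)\ge t$ says that the $2n$ half-spaces $\{\pm\ip{a_i}{x}\ge t\}$ cover the discrete cube. Determining $\alpha_n$ therefore amounts to asking how many half-spaces at distance $t$ from the origin are needed for such a cover.

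\subsection{Discrepancy.}
The number $\alpha(A)$ is the discrepancy of $A$, so $\alpha_n$ is the analogue of the Koml\'os constant with rows normalized in place of columns. By Spencer's theorem \cite{spencer}, a square matrix with entries $\pm1/\sqrt n$ has $\alpha(A)\le6$. Random sign matrices and Hadamard matrices, which do very well on average, thus guarantee only a constant.

\subsection{Known Results.}
Steinerberger \cite{steinerberger} proved $\beta_n=(1+o(1))\sqrt{2\log n}$, using random signs for the lower bound. For $n$ a power of $2$ he adapted a construction of Kunisky \cite{kunisky} to obtain $\|Ax\|_\infty=\sqrt{\log_2n+1}$ for all $x$, and he pointed out that a large average need not give a large minimum. The trees of \cite{albors} cover all $n$. Sinha \cite{sinha} then obtained
\begin{equation}\label{eq:sinha}
\beta(A)^2=2\log n-\log\log n+O(1)
\end{equation}
for random sign matrices and for explicit matrices derived from Hadamard matrices. The explicit result holds for infinitely many $n$, and for all $n$ under the Hadamard conjecture. We know of no previously stated lower bound for $\alpha_n$ with a better constant than that of the trees, and of no upper bound that separates $\alpha_n$ from $\beta_n$ in the second term.

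\section{Main Results}

\subsection{The Construction.}
Our matrices have two parts. Up to half of the rows form a block diagonal matrix whose blocks are Sylvester--Hadamard matrices of order about $\sqrt n$. The second part lists the words of a short covering code, padded with zeros.

\begin{theorem}[Construction Theorem]\label{thm:construction}
For all sufficiently large $n$, a deterministic algorithm running in time $n^{O(\log n)}$ produces a matrix $A\in\R^{n\times n}$ with unit rows such that
\begin{enumerate}
\item[(i)] $\|Ax\|_\infty^2\ge2\log n-5\log\log n-C$ for every $x\in\{-1,1\}^n$;
\item[(ii)] $q(A,\lambda)^2\ge2\log n-\log\log n-2\log\lambda-13$ for all $1\le\lambda\le n^{1/5}$;
\item[(iii)] $\beta(A)^2\ge2\log n-\log\log n-C$.
\end{enumerate}
A deterministic polynomial-time algorithm produces such a matrix with \textup{(ii)}, \textup{(iii)} and, in place of \textup{(i)},
\begin{enumerate}
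\item[(i$'$)] $\|Ax\|_\infty^2\ge2\log n-C\sqrt{\log n\,\log\log n}$ for every $x\in\{-1,1\}^n$.
\end{enumerate}
\end{theorem}

In both versions $\alpha(A)=(1-o(1))\beta_n$: the worst vertex does asymptotically as well as the best possible average. Properties (ii) and (iii) come from the block diagonal part alone, which requires no search. Property (iii) has the same precision as \eqref{eq:sinha} and holds for all large $n$ unconditionally.

The tools behind (i) and (i$'$) are classical: greedy covering \cite{lovasz,covering}, and direct sums of short codes to reduce the running time, as in \cite{dantsin}. What matters is the length $d$ of the code. Covering every vertex, and not just most, multiplies the number of rows by about $d$. On the other hand, a sum of only $d$ signs has lighter tails than a Gaussian, which at height $t$ costs a factor $\exp(O(t^4/d))$. The two losses balance at $d\approx t^4\approx\log^2n$. The trees of \cite{albors} use only about $\log_2n$ columns.

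\subsection{A Small Ball Theorem.}
The main work lies in the converse. For a standard Gaussian vector $G$, \v{S}id\'ak's inequality \cite{sidak} gives
$$\P(\|AG\|_\infty<t)\ge\left(1-\P(|G_1|\ge t)\right)^n.$$
For large $t$ the right side is $\exp(-\Theta(ne^{-t^2/2}/t))$. No such bound can hold on the cube without restriction, since by Theorem \ref{thm:construction} the probability can vanish when $ne^{-t^2/2}/t$ is of order $t^4$. We prove that it survives, with a logarithmic loss in the exponent, down to probabilities of size $2^{-t^2}$.

\begin{theorem}[Small Ball Theorem]\label{thm:smallball}
There is an absolute constant $k_0$ with the following property. Let $A$ be a real matrix with $n$ unit rows and any number of columns. Let $k\ge k_0$ be an integer, and let $t>0$ satisfy
$$\frac{ne^{-t^2/2}}{t}\le\frac{k}{(\log k)^{23}}.$$
Assume that either
\begin{enumerate}
\item[(a)] $k\le t^2$, or
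\item[(b)] $\log k\le t/2$ and at most $n/k$ rows have $\|a_i\|_4^4>1/(kt^2)$.
\end{enumerate}
Then
$$\P\left(\|AX\|_\infty<t+1/t\right)\ge2^{-k-1}.$$
\end{theorem}

Case (a) assumes nothing about the sizes of the entries or the correlations between rows. We have not optimized the exponent $23$.

\subsection{Consequences.}
Together the two theorems determine the price of reliability for all risks from $e^{-3}$ down to $1/n$.

\begin{corollary}[Sharp trade-off]\label{cor:tradeoff}
For all large $n$ and all $3\le\lambda\le\log n$,
$$-13\le q_n(\lambda)^2-\left(2\log n-\log\log n-2\log\lambda\right)\le46\log\log\lambda+C.$$
In particular, the largest value that $\|AX\|_\infty^2$ can reach with probability at least $1-1/n$ is $2\log n-3\log\log n+O(\log\log\log n)$.
\end{corollary}

One matrix gives the lower bound for all these $\lambda$ at once. When no risk is allowed, we obtain the exact order of the gap between the best average and the best minimum.

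\begin{corollary}[Every vertex]\label{cor:vertex}
For all large $n$,
$$2\log n-5\log\log n-C\le\alpha_n^2\le2\log n-3\log\log n+C\log\log\log n,$$
whereas $\beta_n^2=2\log n-\log\log n+O(1)$. Consequently
$$(1-o(1))\frac{\log\log n}{\sqrt{2\log n}}\le\beta_n-\alpha_n\le(2+o(1))\frac{\log\log n}{\sqrt{2\log n}}.$$
\end{corollary}

The covering rows behind (i) have entries of size about $1/\log n$, far above $1/\sqrt n$. Case (b) shows that extremal matrices must also have many large entries.

\begin{corollary}[Structure]\label{cor:structure}
Fix $\delta>0$. For all large $n$, every $n\times n$ matrix with unit rows and $\alpha(A)=\alpha_n$ has at least $n/(\log n)^{2+\delta}$ rows containing an entry of absolute value at least $(\log n)^{-3/2-\delta}$.
\end{corollary}

\subsection{The Remaining Gap.}
We do not determine the coefficient of $\log\log n$ in $\alpha_n^2$. The gap between $3$ and $5$ is a factor of about $t^2$ in the number of rows. The same factor separates the algorithm of Li, Schramm and Zhou \cite{lsz} from the capacity of the random binary perceptron with margin $-t$. This suggests that the loss lies in our converse.

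\begin{conjecture}
$\alpha_n^2=2\log n-(5+o(1))\log\log n$.
\end{conjecture}

\section{Proofs}

\subsection{Proof of the Construction Theorem}
Let $S_d=(X_1+\dots+X_d)/\sqrt d$. The first lemma is standard.

\begin{lemma}\label{lem:cover}
Let $2\le t\le\sqrt d/4$. Then
\begin{equation}\label{eq:tail}
\P(S_d\ge t)\ge\frac1{40t}\exp\left(-\frac{t^2}2-\frac{2t^4}d\right).
\end{equation}
Moreover, one can find in time $2^{O(d)}$ a set $\mathcal C\subset\{-1,1\}^d$ such that every $x\in\{-1,1\}^d$ has $\ip{v}{x}\ge t\sqrt d$ for some $v\in\mathcal C$, and
\begin{equation}\label{eq:size}
\log|\mathcal C|\le\frac{t^2}2+\frac{2t^4}d+\log(40dt).
\end{equation}
\end{lemma}

\begin{proof}
By the entropy estimate for binomial coefficients \cite[Ch.~10, Lemma 7]{ms}, each possible value $s$ of $S_d$ with $|s|<\sqrt d$ has probability at least $(2d)^{-1/2}e^{-dI(s/\sqrt d)}$, where
$$I(u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}\le\frac{u^2}2+\frac{u^4}5\qquad(|u|\le1).$$
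The possible values are $2/\sqrt d$ apart, so at least $\sqrt d/(2t)$ of them lie in $[t,t+2/t]$. Each of these has $s^2\le t^2+5$ and $s\le3t/2$. Summing their probabilities gives \eqref{eq:tail}.

Say that $v$ covers $x$ if $\ip vx\ge t\sqrt d$. A uniformly random $v$ covers a given $x$ with probability $p=\P(S_d\ge t)$, so some $v$ covers at least a fraction $p$ of any given set. Repeatedly choose the $v$ that covers the most points not yet covered. After $M$ steps at most $2^de^{-pM}$ points remain. The process therefore stops within $1+d\log2/p\le d/p$ steps, which gives \eqref{eq:size}. There are at most $2^d$ steps, each taking time $2^{O(d)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:construction}]
We construct two families of at most $n/2$ rows each, pad them with zeros to length $n$, and fill the remaining rows with $(1,0,\dots,0)$. Adding rows never decreases $\|Ax\|_\infty$.

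\textbf{The covering rows.} For (i), apply Lemma \ref{lem:cover} with
$$d=\lceil\log^2n\rceil,\qquad t^2=2\log n-5\log\log n-C_1.$$
Here $2t^4/d\le8$ and $\log(40dt)=\frac52\log\log n+O(1)$. Hence $|\mathcal C|\le n/2$ if the constant $C_1$ is large enough. The rows $v/\sqrt d$ with $v\in\mathcal C$ give (i), in time $2^{O(d)}=n^{O(\log n)}$.

For (i$'$), put $\Delta=\sqrt{\log n\log\log n}$ and apply the lemma with
$$d=\lceil\log n\rceil,\qquad B=\left\lceil\frac{\log n}\Delta\right\rceil,\qquad t^2=\frac{2\log n-C_1\Delta}B.$$
The rows are all concatenations $(v_1,\dots,v_B)/\sqrt{Bd}$ with $v_i\in\mathcal C$; note that $Bd\le n$. By \eqref{eq:size}, the logarithm of their number is at most
$$\log n-\frac{C_1}2\Delta+\frac{8\log n}B+O(B\log\log n)\le\log(n/2)$$
for large $C_1$. Given $x$, choose $v_i$ to cover the $i$th block of $d$ coordinates of $x$. The resulting row has inner product at least $t\sqrt B$ with $x$, which is (i$'$). The running time is polynomial in $n$.

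\textbf{The Hadamard rows.} Let $N$ be the largest power of $2$ not exceeding $\sqrt n$. Place $\lfloor n/(2N)\rfloor$ copies of the Sylvester--Hadamard matrix of order $N$, divided by $\sqrt N$, on disjoint sets of columns. For large $n$ this uses at least $n/3$ rows.

Let $\frac32\log n\le t^2\le2\log n$ and $p=\P(S_N\ge t)$. For large $n$, \eqref{eq:tail} gives $p\ge e^{-t^2/2}/(50t)\ge Ne^{-t^2}$. Two distinct rows $a,a'$ of one block have $\|a+a'\|_2^2=2$, so Hoeffding's inequality yields
$$\P(\ip aX\ge t,\ \ip{a'}X\ge t)\le\P(\ip{a+a'}X\ge2t)\le e^{-t^2}.$$
By Bonferroni's inequality, some row of a given block reaches $t$ with probability at least $Np-N^2e^{-t^2}/2\ge Np/2$. The blocks are independent, so
$$\P(\|AX\|_\infty<t)\le e^{-np/6}\le\exp\left(-\frac{ne^{-t^2/2}}{300t}\right).$$
Put $T^2=2\log n-\log\log n-13$ and $t^2=T^2-2\log\lambda$. This $t$ is in the permitted range when $1\le\lambda\le n^{1/5}$. Since $e^{13/2}>300\sqrt2$, the last bound is at most $e^{-\lambda}$. This proves (ii).

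Finally, let $D=(T^2-\|AX\|_\infty^2)_+$, so that $D\le T^2$. By (ii), $\P(D>u)\le\exp(-e^{u/2})$ for $0\le u\le\frac25\log n$. Thus $\E D\le C+T^2\exp(-n^{1/5})\le C$. Since $\|AX\|_\infty\ge T-D/T$, we get $\beta(A)\ge T-C/T$, and (iii) follows.
\end{proof}

\subsection{A Balancing Lemma}
To prove Theorem \ref{thm:smallball} we will choose a random family of $2^k$ vertices, each uniformly distributed, and show that the family is likely to contain a vertex on which no row is large. This is a discrepancy problem in $k$ variables, and the next lemma fixes most of them.

The proof uses ideas familiar from discrepancy theory. We move orthogonally to the tight constraints \cite{beckfiala,lovettmeka}, and we count eigenvalues to find a direction in which a potential does not grow \cite{bdg,lrr,pv}. For our purposes it is essential that the exponent $1-\eps$ can be close to $1$.

\begin{lemma}[Balancing Lemma]\label{lem:balance}
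Let $0<\eps<1$. Consider finitely many functions
$$Z_i(y)=Z_i(0)\prod_{l=1}^k(1+c_{il}y_l),\qquad0<Z_i(0)\le1,\quad|c_{il}|<1,$$
and weights $\omega_i\ge1$. Put $\Phi(y)=\sum_i\omega_iZ_i(y)^{1-\eps}$, and suppose that $\Phi(0)\le K$. Then there is $y\in[-1,1]^k$ such that $\Phi(y)\le K$, $Z_i(y)\le1$ for all $i$, and at most $(K+1)/\eps$ coordinates of $y$ lie in $(-1,1)$.
\end{lemma}

\begin{proof}
The set of $y\in[-1,1]^k$ with $\Phi(y)\le K$ and all $Z_i(y)\le1$ is compact and contains $0$. Take a point $y$ of largest Euclidean norm in it. Let $U=\{l:|y_l|<1\}$, and suppose that $\eps|U|>K+1$.

Define $g_i\in\R^U$ by $g_{il}=c_{il}/(1+c_{il}y_l)$. Let
$$H=\sum_i\omega_iZ_i(y)^{1-\eps}g_ig_i^\top,$$
and let $D$ be the diagonal part of $H$. If $D_{ll}=0$, then no $Z_i$ depends on $y_l$, and setting $y_l=1$ increases the norm. So $D$ is positive definite.

In a direction $\zeta\in\R^U$, the first two derivatives of $\log Z_i$ at $y$ are $\ip{g_i}\zeta$ and $-\sum_lg_{il}^2\zeta_l^2$. The second derivative of $\Phi$ is therefore
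$$(1-\eps)\,\zeta^\top\big((1-\eps)H-D\big)\zeta.$$
The positive semidefinite matrix $D^{-1/2}HD^{-1/2}$ has trace $|U|$, so at most $(1-\eps)|U|$ of its eigenvalues are at least $1/(1-\eps)$. Hence the displayed form is negative definite on a subspace of dimension at least $\eps|U|$.

At most $K$ indices have $Z_i(y)=1$, because $\Phi(y)\le K$. The subspace thus contains a vector $\zeta\ne0$ orthogonal to $\nabla\Phi(y)$ and to $g_i$ for each of these indices. For small $s>0$, both points $y\pm s\zeta$ lie in $[-1,1]^k$ and satisfy $\Phi\le K$. They also satisfy $Z_i\le1$: by concavity of $\log Z_i$ if $Z_i(y)=1$, and by continuity otherwise. One of them has larger norm than $y$, a contradiction.
\end{proof}

\subsection{A Random Family of Vertices}
In this subsection and the next we assume the hypotheses of Theorem \ref{thm:smallball}. Set
$$L=\log k,\qquad\eps=\frac1L,\qquad\eta=\frac{6L}{t^2},\qquad\theta_*=\frac{1+\eps}{1-\eps},\qquad p=\frac{e^{-t^2/2}}t.$$
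We take $k_0$ as large as needed. Then $L\le t/2$ in both cases (a) and (b). In particular $L$ and $t$ are large, while $\eps$ and $\eta\le3/t$ are small.

Independently of $X$ and of one another, give the columns $j$ labels $\ell_j\in\{0,1,\dots,k\}$, with
$$\P(\ell_j=0)=1-\eta,\qquad\P(\ell_j=l)=\eta/k\quad(1\le l\le k).$$
For $z\in\{-1,1\}^k$ define the vertex $X^z$ by $X^z_j=z_{\ell_j}X_j$, where $z_0=1$. For each fixed $z$, the vertex $X^z$ is uniformly distributed.

Fix a unit vector $a$ and put $w=ta$. Then
\begin{equation}\label{eq:reduce}
\ip w{X^z}-t^2=\ip bz-r,\quad\text{where}\quad r=t^2-\sum_{\ell_j=0}w_jX_j,\quad b_l=\sum_{\ell_j=l}w_jX_j.
\end{equation}
We attach to $a$ the number $\kappa=\sum_j\min(w_j^2,w_j^4)$ and the random variables
$$W=e^{-r-\eps|r|}\prod_{l=1}^k\cosh(\theta_*b_l),\qquad Y=\sum_{l=1}^k\left(b_l^2-\frac{L^8}k\right)_+.$$
Here $W$ will bound the contribution of $a$ to the potential $\Phi$, and $Y$ measures how much of $b$ sits on a few coordinates. Call $a$ \emph{flat} if
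$$\kappa\le L^2\qquad\text{and}\qquad\eta\sum_jw_j^4\le\frac{6L^5}k.$$
Note that $\kappa\le L^2$ implies $\max_j|w_j|\le L$ and $\sum_jw_j^4\le L^4$.

\begin{lemma}\label{lem:row}
Every unit vector $a$ satisfies
$$\P(r\le0)\le\frac{CLp}{k^2}\qquad\text{and}\qquad\E W\le CLp\,e^{-c\kappa}.$$
If $a$ is flat, then also $\E\left[W\one_{Y>1/(8L^2)}\right]\le CL^{10}p/k$.
\end{lemma}

\begin{proof}
\textbf{Change of measure.} For $\theta\in\{0,\theta_*\}$, let $\P_\theta$ be the probability measure with density
$$\frac1{M_\theta}\exp\Big(\sum_{\ell_j=0}w_jX_j+\theta\sum_{\ell_j\ne0}w_jX_j\Big)$$
with respect to $\P$, where
$$M_\theta=\prod_j\big((1-\eta)\cosh w_j+\eta\cosh\theta w_j\big).$$
Let $\mathcal E$ be an event determined by $|b_1|,\dots,|b_k|$. For each $l\ge1$, negating all $X_j$ with label $l$ preserves $\P$, $r$ and $\mathcal E$, and negates $b_l$. Averaging over these symmetries gives
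\begin{equation}\label{eq:tilt}
\E\Big[e^{-r-\eps|r|}\prod_l\cosh(\theta b_l)\,\one_{\mathcal E}\Big]=e^{-t^2}M_\theta\,\E_\theta\big[e^{-\eps|r|}\one_{\mathcal E}\big].
\end{equation}
Under $\P_\theta$ the pairs $(\ell_j,X_j)$ are still independent. Given $\ell_j$, the mean of $X_j$ is $\tanh w_j$ if $\ell_j=0$, and $\tanh\theta w_j$ otherwise.

Since $\theta_*\le1+3\eps\le2$, we have
$$0\le u_j:=\log\frac{\cosh\theta_*w_j}{\cosh w_j}=\int_1^{\theta_*}w_j\tanh(sw_j)\,ds\le6\eps\min(w_j^2,|w_j|).$$
Consequently, for both values of $\theta$ and all $l\ge1$,
\begin{equation}\label{eq:label}
\P_\theta(\ell_j=l)\le e^{u_j}\frac\eta k\le C\frac\eta k\qquad\text{whenever }|w_j|\le L.
\end{equation}

\textbf{The normalizing constants.} There is an absolute $c_0>0$ such that $\log\cosh s\le s^2/2-c_0\min(s^2,s^4)$ for all real $s$. Hence $\prod_j\cosh w_j\le e^{t^2/2-c_0\kappa}$. Hoeffding's lemma gives $1-\eta+\eta e^u\le e^{\eta u+u^2/8}$. We have $\eta\sum_ju_j\le36$ and $\sum_ju_j^2\le36\eps^2\kappa$, so
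\begin{equation}\label{eq:Mstar}
M_{\theta_*}\le Ce^{t^2/2-c_0\kappa/2}.
\end{equation}
Let $J=\{j:|w_j|\le1\}$, so that $\sum_{j\in J}w_j^2\ge t^2-\kappa$. For $j\in J$ we have $1-1/\cosh w_j\ge w_j^2/3$. Therefore
\begin{equation}\label{eq:Mzero}
M_0\le e^{t^2/2-c_0\kappa}e^{-\eta(t^2-\kappa)/3}\le k^{-2}e^{t^2/2-c_0\kappa/2}.
\end{equation}

\textbf{The factor $1/t$.} Suppose that $\kappa\le t^2/2$; this includes all flat vectors. Let $R=\sum_{j\in J}w_j^2\one_{\ell_j\ne0}$. By \eqref{eq:label}, $\E_\theta R\le CL\le t^2/8$, and Chebyshev's inequality gives
$$\P_\theta(R>t^2/4)\le\frac{C\eta}{t^4}\sum_{j\in J}w_j^4.$$
Condition on all labels, and on all signs except those with $j\in J$ and $\ell_j=0$. This determines $R$ and $b$. If $R\le t^2/4$, then $r$ is a constant plus a sum of independent terms that are bounded by $1$ and have total variance at least $ct^2$. By the Berry--Esseen theorem, $r$ then lies in any given unit interval with conditional probability at most $C/t$. Summing over unit intervals, and recalling that $1/\eps=L$, we obtain
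\begin{equation}\label{eq:anti}
\E_\theta\big[e^{-\eps|r|}\one_{\mathcal E}\big]\le\frac{CL}t\,\P_\theta(\mathcal E)+\frac{C\eta}{t^4}\sum_{j\in J}w_j^4.
\end{equation}
The last term is at most $CL/t^4$. It follows that
$$\E_\theta e^{-\eps|r|}\le\frac{CL}te^{c_0\kappa/4},$$
and this also holds when $\kappa>t^2/2$, since the left side is at most $1$.

We insert this bound into \eqref{eq:tilt}, with $\mathcal E$ the whole space. For $\theta=0$, we use \eqref{eq:Mzero} and $\one_{r\le0}\le e^{-r-\eps|r|}$ to get the first assertion. For $\theta=\theta_*$, we use \eqref{eq:Mstar} to get the second.

\textbf{Flat vectors.} Now let $a$ be flat and $\theta=\theta_*$. Then \eqref{eq:label} applies to every $j$. For fixed $l\ge1$, the independent variables $\xi_j=w_jX_j\one_{\ell_j=l}$ have sum $b_l$ and satisfy
$$\sum_j|\E_\theta\xi_j|+\sum_j\E_\theta\xi_j^2\le\frac{C\eta t^2}k\le\frac{CL}k,\qquad\sum_j\E_\theta\xi_j^4\le\frac{CL^5}{k^2}.$$
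Hence $\E_\theta b_l^2\le CL/k$ and $\E_\theta b_l^4\le CL^5/k^2$. The same bounds hold if one term of the sum is omitted. Since $(s^2-\rho)_+\le s^4/\rho$ for $\rho>0$,
$$\E_\theta Y\le k\cdot\frac k{L^8}\cdot\frac{CL^5}{k^2}=\frac C{L^3}\le\frac1{16L^2}.$$
Let $b^{(j)}$ and $Y^{(j)}$ be defined like $b$ and $Y$, with column $j$ omitted. They do not depend on $(\ell_j,X_j)$. If $\ell_j=0$, then $Y=Y^{(j)}$. If $\ell_j=l\ge1$, then $|Y-Y^{(j)}|\le2|w_j||b_l^{(j)}|+w_j^2$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} gives
$$\operatorname{Var}_\theta Y\le\sum_j\E_\theta\big(Y-Y^{(j)}\big)^2\le C\eta\sum_j\Big(\frac Lkw_j^2+w_j^4\Big)\le\frac{CL^5}k.$$
By Chebyshev's inequality, the event $\mathcal E=\{Y>1/(8L^2)\}$ has $\P_\theta(\mathcal E)\le CL^9/k$. By flatness, the last term of \eqref{eq:anti} is at most $CL^5/(kt^4)$. The right side of \eqref{eq:anti} is therefore at most $CL^{10}/(kt)$. Together with \eqref{eq:tilt} and \eqref{eq:Mstar}, this proves the third assertion.
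\end{proof}

\subsection{Proof of the Small Ball Theorem}
\begin{proof}[Proof of Theorem \ref{thm:smallball}]
Let $i$ range over the $2n$ vectors $\pm a_1,\dots,\pm a_n$. Write $r_i$, $b_i\in\R^k$, $\kappa_i$, $W_i$, $Y_i$ for the quantities above, all formed from the same labels and signs. Call $i$ \emph{regular} if $Y_i\le1/(8L^2)$. Put $\omega_i=1$ if $i$ is regular and $\omega_i=k$ otherwise, and let $K=k/L^{12}$.

\textbf{A good family.} We bound $\E[\omega_iW_i]$ using Lemma \ref{lem:row}.
\begin{itemize}
\item For a flat vector it is at most $CLp+CL^{10}p$.
\item If $\kappa_i>L^2$, it is at most $CkLp\,e^{-cL^2}\le CLp$.
\item For any other vector it is at most $CkLp$.
\end{itemize}
In case (a) there are no vectors of the third kind, because $\eta\le6L/k$ and $\kappa\le L^2$ implies $\sum_jw_j^4\le L^4$. In case (b) there are at most $2n/k$ of them, because $\|a\|_4^4\le1/(kt^2)$ implies $\eta\sum_jw_j^4\le6L/k$. In either case, the hypothesis $np\le k/L^{23}$ gives
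$$\E\sum_i\omega_iW_i\le CL^{10}np\le\frac{CK}L,\qquad\sum_i\P(r_i\le0)\le\frac Ck.$$
By Markov's inequality, with probability at least $1/2$ we have
\begin{equation}\label{eq:good}
\sum_i\omega_iW_i\le K\qquad\text{and}\qquad r_i>0\ \text{ for all }i.
\end{equation}
Fix labels and signs satisfying \eqref{eq:good}. We will find $z\in\{-1,1\}^k$ with $\ip{b_i}z<r_i+1$ for all $i$.

\textbf{Balancing.} Let $\theta_i$ minimize $e^{-\theta r_i}\prod_l\cosh(\theta b_{il})$ over $\theta\in[0,2]$. At $\theta=0$ this function has value $1$ and derivative $-r_i<0$. So $\theta_i>0$, and the minimum is below $1$. Define
$$Z_i(y)=e^{-\theta_ir_i}\prod_{l=1}^k\big(\cosh(\theta_ib_{il})+y_l\sinh(\theta_ib_{il})\big).$$
Comparing $\theta_i$ with $\theta_*$ gives
$$Z_i(0)^{1-\eps}\le e^{-(1+\eps)r_i}\prod_l\cosh(\theta_*b_{il})=W_i.$$
Thus Lemma \ref{lem:balance} applies. Let $y$ be the point it provides, and let $U=\{l:|y_l|<1\}$. Then $|U|\le(K+1)L\le2k/L^{11}$. For regular $i$ it follows that
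\begin{equation}\label{eq:residual}
\sum_{l\in U}b_{il}^2\le|U|\frac{L^8}k+Y_i\le\frac2{L^3}+\frac1{8L^2}\le\frac1{4L^2}.
\end{equation}

\textbf{Rounding.} Let $z_1,\dots,z_k$ be independent signs with means $y_1,\dots,y_k$, and let $\pi_i$ be the probability that $\ip{b_i}z\ge r_i+1$. The number $Z_i(y)$ is the expectation of $e^{\theta_i(\ip{b_i}z-r_i)}$, so $\pi_i\le Z_i(y)\le Z_i(y)^{1-\eps}$. Also, since $Z_i(y)\le1$ and $\theta_i>0$, Jensen's inequality gives $\ip{b_i}y\le r_i$.

For regular $i$, Hoeffding's inequality and \eqref{eq:residual} now give the second bound $\pi_i\le e^{-2L^2}$. Combining the two,
$$\pi_i\le Z_i(y)^{1-\eps}e^{-2\eps L^2}=k^{-2}Z_i(y)^{1-\eps}.$$
So every $i$, regular or not, has $\pi_i\le\omega_iZ_i(y)^{1-\eps}/k$. Hence $\sum_i\pi_i\le K/k<1$, and the required $z$ exists. By \eqref{eq:reduce}, it satisfies $\|AX^z\|_\infty<t+1/t$.

\textbf{Counting.} Such a $z$ exists whenever \eqref{eq:good} holds, and each $X^z$ is uniformly distributed. Therefore
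$$\frac12\le\sum_{z\in\{-1,1\}^k}\P\left(\|AX^z\|_\infty<t+1/t\right)=2^k\,\P\left(\|AX\|_\infty<t+1/t\right),$$
as claimed.
\end{proof}

\subsection{Proofs of the Corollaries}
Pinelis \cite{pinelis} proved that $\P(|\ip aX|\ge s)\le\frac{2e^3}9\P(|G_1|\ge s)$ for every unit vector $a$ and every $s\ge0$, where $G_1$ is a standard Gaussian. So every matrix with $n$ unit rows satisfies
\begin{equation}\label{eq:union}
\P(\|AX\|_\infty\ge s)\le\frac{4ne^{-s^2/2}}s\qquad(s>0).
\end{equation}
Let $s_0^2=2\log n-\log\log n+6$. At $s=s_0$, the right side of \eqref{eq:union} is at most $1/2$.

\begin{proof}[Proof of Corollary \ref{cor:tradeoff}]
The lower bound is Theorem \ref{thm:construction}(ii). For the upper bound we may take $k_0$ to be an integer with $k_0\ge3$. If $\lambda<k_0$, then \eqref{eq:union} gives $q_n(\lambda)\le s_0$, which suffices. Otherwise let $k=\lfloor\lambda\rfloor$ and
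$$t^2=2\log n-\log\log n-2\log k+46\log\log k.$$
For large $n$ we have $t^2\ge\log n\ge k$, and
$$\frac{ne^{-t^2/2}}t=\frac{\sqrt{\log n}}t\cdot\frac k{(\log k)^{23}}\le\frac k{(\log k)^{23}}.$$
By case (a) of Theorem \ref{thm:smallball}, every $A$ satisfies $\P(\|AX\|_\infty<t+1/t)\ge2^{-k-1}>e^{-\lambda}$. Hence $q_n(\lambda)^2\le t^2+3$. Since $\log k=\log\lambda+O(1)$, this is the upper bound. The last assertion is the case $\lambda=\log n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vertex}]
The bounds on $\alpha_n$ follow from Theorem \ref{thm:construction}(i) and from $\alpha_n\le q_n(\log n)$. Integrating \eqref{eq:union} over $s\ge s_0$ gives $\beta_n\le s_0+1/s_0$, and Theorem \ref{thm:construction}(iii) gives the matching lower bound. Finally, divide $\beta_n^2-\alpha_n^2$ by $\beta_n+\alpha_n=(2+o(1))\sqrt{2\log n}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:structure}]
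Let $k=\lfloor(\log n)^{2+\delta}\rfloor$ and $t^2=2\log n-(5+\delta)\log\log n$. For large $n$ we have $k\ge k_0$, $\log k\le t/2$ and
$$\frac{ne^{-t^2/2}}t\le(\log n)^{2+\delta/2}\le\frac k{(\log k)^{23}}.$$
By Theorem \ref{thm:construction}(i), $\alpha(A)=\alpha_n>t+1/t$, so the conclusion of Theorem \ref{thm:smallball} fails. Hence (b) fails, and more than $n/k$ rows satisfy
$$\|a_i\|_\infty^2\ge\|a_i\|_4^4>\frac1{kt^2}\ge(\log n)^{-3-2\delta}.$$
This completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{albors} A. Albors, H. Bhatti, L. Ganjoo, R. Guo, D. Kunisky, R. Mukherjee, A. Stepin and T. Zeng, On the structure of bad science matrices, arXiv:2408.00933.

\bibitem{bdg} N. Bansal, D. Dadush and S. Garg, An algorithm for Koml\'os conjecture matching Banaszczyk's bound, SIAM J. Comput. 48 (2019).

\bibitem{beckfiala} J. Beck and T. Fiala, ``Integer-making'' theorems, Discrete Appl. Math. 3 (1981).

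\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{covering} G. Cohen, I. Honkala, S. Litsyn and A. Lobstein, \emph{Covering Codes}, North-Holland, 1997.

\bibitem{dantsin} E. Dantsin, A. Goerdt, E. Hirsch, R. Kannan, J. Kleinberg, C. Papadimitriou, P. Raghavan and U. Sch\"oning, A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search, Theoret. Comput. Sci. 289 (2002).

\bibitem{kunisky} D. Kunisky, The discrepancy of unsatisfiable matrices and a lower bound for the Koml\'os conjecture constant, SIAM J. Discrete Math. 37 (2023).

\bibitem{lrr} A. Levy, H. Ramadas and T. Rothvoss, Deterministic discrepancy minimization via the multiplicative weight update method, IPCO 2017.

\bibitem{lsz} S. Li, T. Schramm and K. Zhou, Discrepancy algorithms for the binary perceptron, arXiv:2408.00796.

\bibitem{lovasz} L. Lov\'asz, On the ratio of optimal integral and fractional covers, Discrete Math. 13 (1975).

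\bibitem{lovettmeka} S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015).

\bibitem{ms} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}, North-Holland, 1977.

\bibitem{pv} L. Pesenti and A. Vladu, Discrepancy minimization via regularization, SODA 2023.

\bibitem{pinelis} I. Pinelis, Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition, Ann. Statist. 22 (1994).

\bibitem{sidak} Z. \v{S}id\'ak, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967).

\bibitem{sinha} S. Sinha, The structure of extremal bad science matrices, arXiv:2509.10580.

\bibitem{spencer} J. Spencer, Six standard deviations suffice, Trans. Amer. Math. Soc. 289 (1985).

\bibitem{steinerberger} S. Steinerberger, Bad science matrices, arXiv:2402.03205.

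\end{thebibliography}

\end{document}
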